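# Dynamic Pricing for Distributed Machine Learning Jobs: A Short Conditional Regret Proof and Two Counterexamples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou, Zhang, Lui and Li price distributed machine learning jobs with a bandit algorithm, DPS, and state a sublinear bound on its regret against the best fixed prices. We give a short proof of that bound, for the same algorithm and parameters, under premises that their analysis uses but their theorem omits. Requests and runtimes must be suitably bounded, the demand for each resource must depend on its own price only, and jobs may be refused only if the resource nearly sells out over the whole horizon. The proof uses one lower-tail estimate at one price per resource and is otherwise deterministic. It also removes the square-root term from the bound. The theorem cannot be proved as printed: if either of the last two premises is dropped, the regret can be linear in the number of jobs.**

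***Index Terms*—Dynamic pricing, multi-armed bandits, regret analysis, reusable resources.**

## I. Introduction

A distributed machine learning (ML) job rents workers and parameter servers (PSs) for a time that depends on where they are placed. A provider that quotes a price on arrival knows neither this time nor the user's budget. Zhou et al. [1] address this problem with DPS, which runs one upper confidence bound (UCB) learner for each resource type. Consider $K$ worker types, $M$ PS types, $N$ jobs, $T$ time slots and capacities at most $C_{\max}$. Their main result [1, Theorem 3] states that the regret of DPS is

$$O\big((K+M)\big[(N\log N)^{1/2}+(TC_{\max}\log N)^{2/3}\big]\big). \tag{1}$$

The argument for (1) passes through three lemmas and three claims. It needs two-sided confidence intervals for every price and for the mean runtime, a split of the prices by their revenue gaps, and the Azuma–Hoeffding inequality. It also uses assumptions that the theorem does not list. This leads to a question: *What does (1) require, and how little work is needed to prove it?*

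Our contributions are as follows.

First, we state the premises of the original argument explicitly: separable demand (A1), bounds on requests and runtimes (A2), and no premature refusals (A3). Under them we prove that the regret is $O((K+M)(TC_{\max}\log N)^{2/3})$, which implies (1). We never compare the revenue of DPS with its expectation. The index of a price is computed from realized sales, so a high index already certifies realized revenue.

Second, the same lemmas give a short proof for CappedUCB [2], which has the same form of index and sells one non-reusable good to i.i.d. unit-demand buyers.

Third, we show that (1) is false in the unrestricted model of [1]. One family of instances satisfies (A1) and (A2), another satisfies (A2) and (A3), and on both the regret is at least $N/16-o(N)$. **We therefore prove the theorem under the premises of its original proof, and not in the generality in which it was printed.**

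Sec. II reviews earlier work and Sec. III gives the model. Sec. IV presents the algorithm and its analysis. Sec. V treats non-reusable supply, Sec. VI gives the counterexamples, and Sec. VII concludes. Proofs are in the Appendix.

## II. Related Work

### A. Dynamic Pricing With Limited Supply

The closest analysis is that of Babaioff et al. [2]. They introduce the capped index on a geometric price grid, with a confidence radius from Kleinberg et al. [3]. Three of our steps come from [2] and also appear in [1]: rounding to the grid, examining the last use of each price, and observing that a high index forces a high price.

The proof in [2] rests on three concentration events [2, Claim 4.2]. They control the sales rates of all prices, the total sales and the total revenue. The proof then charges each price for its revenue gap. We keep only one side of the first event, at one price, and use no gaps. Badanidiyuru et al. [4] handle general supply constraints with different algorithms, based on linear programming.

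### B. Multi-Armed Bandit Analysis

Comparing the chosen index with that of an optimal arm is standard [5]. Esmaeili et al. [6] show that UCB earns nearly the mean reward of the best honest arm however the other arms behave. Our Lemma 2 is in this spirit, although their setting has no supply cap. Blum and Hartline [7] and Bubeck et al. [8] exploit the fact that the error associated with a price scales with that price. We use this idea to sum errors over the grid.

### C. Pricing of Reusable Resources

Zhang et al. [9] apply bandit pricing to cloud jobs with unknown occupation times. Besbes et al. [10] study static prices for reusable resources, and Jia et al. [11] study learning in such systems. Our counterexamples concern DPS only and make no claim about these results.

## III. Problem Model

### A. System Model

We use $j$ for any of the $K+M$ resource types. Type $j$ has $C_j\ge1$ units and is named by $n_j\ge2$ jobs. Each job names one worker type and one PS type. It requests at most $D$ units of each, where $D\ge1$ is a constant. Arrival slots in $\{1,\dots,T\}$ and types are arbitrary but fixed in advance.

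Unit prices lie in $[0,1]$, and a user accepts when the total charge is within its private budget. For each pair of types, the (request, budget) vectors are i.i.d. An admitted job with arrival slot $t_i$ and runtime $\tau_i$ holds its units in every slot $t$ with $t_i\le t\le t_i+\tau_i$. After that it is *finished*.

A fixed-price policy posts one price per type to every job that fits in the idle capacity. The *regret* is the largest expected profit of such a policy minus the expected profit of DPS.

Logarithms are to base 2. Fix a constant $\gamma\ge8D$ and put

$$B_j=TC_j,\qquad G_j=(B_j\log n_j)^{2/3},\qquad \delta_j=G_j/B_j,\qquad \eta_j=\gamma\log n_j. \tag{2}$$

These are the parameters of [1], where $G_j$ is written $\theta_jn_j$ and $\eta_j=\Theta(\log n_j)$. As there, we require $\delta_j<1$.

**Table I. Quantities determined by a run of DPS (Algorithm 1)**

| Symbol | Meaning for type $j$ |
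|---|---|
| $F_j,\ L_j,\ Z_j$ | numbers of free, refused and quoted jobs, with sum $n_j$ |
| $S_j$ | number of units allocated, free or paid |
| $R_j$ | revenue from units of this type |

### B. Assumptions

The following are our precise versions of the premises used in [1].

**(A1) Separable demand.** Each type has a non-increasing function $Q_j:[0,1]\to[0,D]$ with the following property. Whenever DPS or a fixed-price policy quotes the unit price $p$ for type $j$, the number of units bought has conditional mean $Q_j(p)$, given the past and the quote. This is used in [1] to define one demand curve per type, to estimate it, and to split the regret by type [1, Eq. (16)].

**(A2) Sizes.** Type-$j$ requests are at most $d_j\le D$, and type-$j$ runtimes are at most $\bar\tau_j$, where

$$d_j\le G_j/T,\qquad 1\le\bar\tau_j\le TG_j/(2n_j).$$

The two upper bounds are invoked in [1, Appendix F]. We take the runtime bound to be at least one slot.

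**(A3) No premature refusals.** On every run and for every $j$, either $L_j=0$ or $S_j\ge(T-\bar\tau_j)(C_j-d_j)$. These are the two cases considered in [1, Appendix D].

### C. Benchmark

Define

$$\nu_j(p)=p\min\{n_jQ_j(p),B_j\},\qquad V_j=\sup_{p\in[0,1]}\nu_j(p)\le\min\{Dn_j,B_j\}.$$

At most $C_j$ units are sold in a slot, so at most $B_j$ are sold in total. Under (A1), a fixed price $p$ also sells at most $n_jQ_j(p)$ units in expectation. Hence

$$\mathrm{Regret}\le\sum_j\big(V_j-\mathbb E R_j\big). \tag{3}$$

## IV. Algorithm and Analysis

*Main Idea:* With high probability, the best grid price always has index at least some $W$ close to $V_j$. The chosen price then has index at least $W$ too. The index is a minimum of two terms. The demand term certifies revenue of about $W/n_j$ per quote, and the supply term certifies revenue of about $W/B_j$ per unit. One of the two suffices if every job is quoted or if the supply is sold.

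### A. The Algorithm

We drop the subscript $j$ when the type is fixed. The grid and the confidence bound are

$$\mathcal P=\{\delta(1+\delta)^z:z=0,1,\dots\}\cap[0,1],\qquad u(x,s)=x+\frac{\eta}{s+1}+\sqrt{\frac{\eta x}{s+1}}.$$

Suppose that before job $i$ the price $p$ has been quoted $s$ times, with average sales $\hat Q$ per quote. Set $U_i(p)=u(\hat Q,s)$.

Suppose also that $c$ jobs of this type have finished, and that $\hat\mu$ is the average of $T-\tau_{i'}$ over them. Set $\mu_i^U=u(\hat\mu,c)$. The *index* of $p$ is

$$I_i(p)=p\min\{nU_i(p),\,C\mu_i^U\}. \tag{4}$$

> **Algorithm 1: DPS [1].** When job $i$ with types $k$ and $m$ arrives:
>
> 1. If it is among the first $G_k$ jobs of type $k$ or the first $G_m$ jobs of type $m$, it is *free*: both prices are zero.
> 2. Otherwise, if it does not fit in the idle capacity of both types, it is *refused*.
> 3. Otherwise it is *quoted*. For each of its two types, post a grid price $p_i$ that maximizes (4). Place the job if the user accepts.

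We fix the details that [1] leaves open. An empty average $\hat Q$ is any number in $[0,D]$, and an empty average $\hat\mu$ is $T$. Declined quotes count in $s$, as in [1, Eqs. (9)–(10)]. Ties are broken by any rule that depends only on the past. A free job that does not fit may be either dropped or overbooked.

### B. Discussion

Placement enters the analysis only through $\bar\tau_j$. The results therefore hold for every placement rule, and runtimes need not be independent or identically distributed.

Assumptions (A1) and (A3) are strong. A user who pays for both workers and PSs normally reacts to both prices, contrary to (A1). If every runtime is at least one slot, a unit can be sold at most $\lceil T/2\rceil$ times, and (A3) then essentially says that no job is refused. We therefore also give a bound without (A3), in terms of

$$\lambda_j=\min\{L_j/n_j,\ (1-S_j/B_j)^+\}\in[0,1].$$

### C. Regret Analysis

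**Theorem 1.** *Run DPS with the parameters (2).*

*(a) Under (A1) and (A2),*

$$\mathrm{Regret}\le4\gamma\sum_jG_j+\sum_jV_j\,\mathbb E\lambda_j.$$

*(b) Under (A1)–(A3),*

$$\mathrm{Regret}\le5\gamma\sum_jG_j=O\big((K+M)(TC_{\max}\log N)^{2/3}\big).$$

The proof uses three lemmas about a fixed type. None of them needs (A1)–(A3). The first is the usual Chernoff estimate, and it is the only concentration inequality we use.

**Lemma 1 (Optimism at One Price).** *Fix $p\in\mathcal P$ and $q\in[0,D]$. Suppose that every quote at $p$ sells at least $q$ units in conditional expectation. Then, with probability at least $1-1/n$, we have $U_i(p)\ge q$ for all $i$.*

*Proof:* See Appendix A. □

The other two lemmas hold on every run.

**Lemma 2 (Revenue per Quote).** *If $p_iU_i(p_i)\ge w$ at every quote, then*

$$Zw\le(1+\delta)R+3\eta/\delta^2.$$

*Proof:* See Appendix B. □

**Lemma 3 (Revenue per Unit).** *If $0\le W\le B$ and $p_iC\mu_i^U\ge W$ at every quote, then*

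$$R\ge W\min\{S/B,1\}-DF-W/T-3\gamma G.$$

*Proof:* See Appendix C. □

Appendix D derives Theorem 1 from these lemmas.

## V. Extension to Non-Reusable Supply

In the model of [2], a seller has $B$ items and meets $n\ge2$ unit-demand buyers with i.i.d. values in $[0,1]$. CappedUCB posts a grid price maximizing $p\min\{nU_i(p),B\}$ until the items run out. No analogue of (A1) or (A3) has to be assumed in this model.

**Corollary 1.** *For any $\delta\in(0,1)$ and $\eta\ge8\log n$, the regret of CappedUCB against the best fixed price is at most $2\delta B+3\eta/\delta^2+1$.*

*Proof:* See Appendix E. □

Take $\eta=8\log n$. The choice $\delta=B^{-1/3}(\log n)^{2/3}$, when it is below 1, recovers the $O((B\log n)^{2/3})$ bound of [2, Lemma 4.1]. For $B>\eta$, the choice $\delta=(\eta/B)^{1/3}$ gives $O(B^{2/3}(\log n)^{1/3})$.

## VI. Counterexamples

Both examples have $K=M=1$ and a single server. In each slot $T$ jobs arrive, so $N=T^2$. Every runtime is 3, so a job holds its units for four slots. We let $T\to\infty$ through multiples of 4.

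The capacities will be $\Theta(T)$. Thus $G=\Theta((N\log N)^{2/3})$, $\delta\to0$, and (A2) holds for large $T$. The bound (1) would give regret $O((N\log N)^{2/3})=o(N)$.

### A. Premature Refusals

The index (4) assumes a supply of about $TC$ units. When jobs last four slots, only a quarter of that exists, and DPS sells it too cheaply.

**Proposition 1.** *Fix $b\in\{0,1\}$ and let both capacities be $T$. Each job requests one worker and $b$ PSs. Its budget is $b+1$ with probability $1/4$, and $b+1/2$ otherwise. Then DPS has regret at least $N/16-o(N)$. For $b=0$, (A1) holds.*

*Proof:* See Appendix F. □

The case $b=1$ shows that the failure does not depend on allowing jobs without a PS.

### B. Coupled Demand

The best fixed prices may give one resource away in order to earn more on the other. A learner that maximizes the revenue of its own resource will not do this.

**Proposition 2.** *Let both capacities be $8T$. Let the triple (workers, PSs, budget) be $(1,1,1)$ with probability $3/4$, and $(1,2,3)$ otherwise. Then no job is refused, so (A3) holds, but DPS has regret at least $N/16-o(N)$.*

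*Proof:* See Appendix G. □

## VII. Conclusion

Under (A1)–(A3), the regret bound for DPS follows from one lower-tail estimate and two deterministic revenue inequalities, and its square-root term is unnecessary. Neither (A1) nor (A3) can simply be omitted. We do not settle whether a different algorithm attains (1) in the unrestricted model.

## Appendix

From (2) and $n\ge2$ we have $\eta\ge8D$, $G\ge1$, $\delta B=G$ and $\eta/\delta^2=\gamma G/\log n\le\gamma G$. The arithmetic–geometric mean inequality and $\delta<1$ give

$$u(x,s)\le(1+\delta)x+\frac{5\eta}{4\delta(s+1)}. \tag{5}$$

### A. Proof of Lemma 1

Let $X_1,X_2,\dots$ be the sales at the successive quotes of $p$, continued by the constant $q$ after the last one. Let $\bar X_s$ be the average of the first $s$ terms.

For $\beta\in[0,1]$, the inequalities $e^{-y}\le1-y+y^2/2$ (for $y\ge0$) and $X_s^2\le DX_s$ give

$$\mathbb E\big[e^{-\beta X_s/D}\mid\text{past}\big]\le e^{-(\beta-\beta^2/2)q/D}.$$

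Iterating and applying Markov's inequality yields $\Pr[\bar X_s\le(1-\beta)q]\le e^{-\beta^2sq/(2D)}$.

Put $a=\eta/(s+1)$. If $a\ge q$, which includes the case $s=0$, then $u(\cdot,s)\ge q$. Otherwise take $\beta=\sqrt{a/q}$. Except with probability $e^{-as/(2D)}\le e^{-\eta/(4D)}\le n^{-2}$, we have $q<\bar X_s+\sqrt{aq}$. This forces $\sqrt q<\sqrt{\bar X_s}+\sqrt a$, and so

$$q<\bar X_s+\sqrt{a\bar X_s}+a=u(\bar X_s,s).$$

A union bound over $s\le n$ completes the proof. □

### B. Proof of Lemma 2

Suppose that the price $p$ is quoted $z_p\ge1$ times and sells $x_p$ units in total. Just before its last quote, its average $\hat Q$ satisfies $z_p\hat Q=(z_p-1)\hat Q+\hat Q\le x_p+D$. Apply the hypothesis and (5) to that quote:

$$z_pw\le p\,z_p\,u(\hat Q,z_p-1)\le p\Big[(1+\delta)(x_p+D)+\frac{5\eta}{4\delta}\Big]\le(1+\delta)\,p\,x_p+\frac{3\eta}{2\delta}\,p.$$

The last step uses $2D\le\eta/4$. Now sum over the quoted prices. We have $\sum z_p=Z$ and $\sum p\,x_p=R$, and the geometric grid satisfies $\sum_{p\in\mathcal P}p\le(1+\delta)/\delta\le2/\delta$. □

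### C. Proof of Lemma 3

Call a quote *early* if fewer than $G$ jobs of this type have finished. Consider the last early quote that is accepted, if there is one. Every unit allocated up to and including that sale belongs to a finished job or to a running one. Finished jobs account for at most $DG$ units. Running jobs, including the buyer, account for at most $C$, because the buyer fits.

Free jobs take at most $DF$ units. So at least $S-DF-DG-C$ units are sold at quotes that are not early. At such a quote, (5), $\hat\mu\le T$ and $C\le G/\delta$ give

$$C\mu_i^U\le(1+\delta)B+\frac{5\eta C}{4\delta G}\le B+2\gamma G.$$

The price is therefore at least $W/(B+2\gamma G)$. Using $W\le B$, we obtain

$$R\ge W\,\frac{\min\{S,B\}-DF-DG-C}{B+2\gamma G}\ge W\min\{S/B,1\}-2\gamma G-DF-DG-\frac WT.$$

Since $D\le\gamma$, the lemma follows. □

### D. Proof of Theorem 1

Fix a type. We show that

$$V-\mathbb ER\le V\,\mathbb E\lambda+DF+(3\gamma+4D)G. \tag{6}$$

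If $n\le G$, this follows from $V\le Dn$. So assume $n>G$, in which case (A2) gives $\bar\tau\le T/2$.

Let $p^\circ$ maximize $\nu$ on $\mathcal P$. A price below $\delta$ has $\nu(p)\le\delta B$. Rounding any other price down to the grid loses at most a factor $1+\delta$, because $Q$ is non-increasing. Hence

$$\nu(p^\circ)\ge V-\delta B. \tag{7}$$

Put $W=(1-\bar\tau/T)\,\nu(p^\circ)$. By (A2), $V\bar\tau/T\le Dn\bar\tau/T\le DG/2$. Together with (7) and $\bar\tau\ge1$, this gives

$$W\ge V-2DG,\qquad W/T\le DG/2.$$

By Lemma 1, with probability at least $1-1/n$ we have $U_i(p^\circ)\ge Q(p^\circ)$ for all $i$. Work on this event. Since $\mu_i^U\ge T-\bar\tau$ always holds, every quote satisfies

$$I_i(p_i)\ge I_i(p^\circ)\ge W.$$

So Lemma 2 applies with $w=W/n\le D$, and Lemma 3 applies with this $W$. Using $Z=n-L-F$ and $\delta R\le\delta B=G$, they give

$$R\ge W(1-L/n)-DF-(3\gamma+D)G,$$

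$$R\ge W\min\{S/B,1\}-DF-(3\gamma+D)G.$$

The larger of the two coefficients of $W$ is $1-\lambda$. Therefore $V-R\le V\lambda+DF+(3\gamma+3D)G$. The complementary event contributes at most $V/n\le DG$ to the expectation. This proves (6).

There are at most $\sum_jG_j$ free jobs, and each has two types, so $\sum_jF_j\le2\sum_jG_j$. Summing (6) and using (3) and $6D\le\gamma$ proves (a).

Under (A3) we have $\lambda_j\le\bar\tau_j/T+d_j/C_j$. By (A2), $V_j\lambda_j\le DG_j/2+Td_j\le\gamma G_j$, which proves (b). □

### E. Proof of Corollary 1

Take $D=1$ and $Q(p)=\Pr[\text{value}\ge p]$, and define $\nu$, $V$ and $p^\circ$ as above. No fixed price earns more than $V$ in expectation. The proofs of Lemma 1, Lemma 2 and (7) are valid for any $\delta\in(0,1)$ and $\eta\ge8\log n$.

With probability at least $1-1/n$, every posted price has index at least $W=\nu(p^\circ)\ge V-\delta B$. On this event, every price is at least $W/B$, so $R\ge W$ if all items are sold. Otherwise all $n$ buyers are quoted, and Lemma 2 gives $R\ge W-\delta B-3\eta/\delta^2$. The complementary event costs at most $V/n\le1$. □

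### F. Proof of Proposition 1

Call a user *high* if its budget is $b+1$. For $b=0$, (A1) holds with worker curve $Q(p)=\Pr[\text{budget}\ge p]$ and PS curve zero.

*Fixed prices.* At prices $(1,1)$, exactly the high users accept. Let $Y_t$ be the number of high users arriving in slot $t$, with $Y_t=0$ for $t\le0$. At most $(Y_{t-3}+\dots+Y_t-T)^+$ of them are refused in slot $t$. The sum $Y_{t-3}+\dots+Y_t$ has mean at most $T$ and variance at most $T$, so this quantity has expectation at most $\sqrt T$. The expected profit is therefore at least $(b+1)N/4-o(N)$.

*DPS.* Any four consecutive slots contain at most $T$ paid sales. So there are at most $N/4$ paid sales in total, and the worker revenue satisfies $R\le N/4$.

Let $p^\circ=1/2-o(1)$ be the largest grid price not exceeding $1/2$. Every user accepts this worker price, whatever the PS price is. Hence $U_i(p^\circ)\ge1$ and $I_i(p^\circ)\ge p^\circ(1-3/T)N$ for all $i$. Lemma 2 with $w=p^\circ(1-3/T)$ now gives $Z\le N/2+o(N)$ on every run.

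Whether a job is quoted is independent of its budget. So at most $N/8+o(N)$ high users are quoted in expectation. Each sale pays at most $b+1/2$, plus a further $1/2$ if the user is high. The expected profit of DPS is thus at most $(b+1/2)N/4+N/16+o(N)$. Subtracting this from the fixed-price profit proves the claim. □

### G. Proof of Proposition 2

At most $4T$ jobs overlap, and each requests at most two units of a type. So no job is refused.

At worker price $x$ and PS price $y$, a job pays in expectation

$$\pi(x,y)=\tfrac34(x+y)\,\mathbf 1\{x+y\le1\}+\tfrac14(x+2y).$$

If $x+y\le1$, this equals $x+y+y/4\le5/4-x/4$. Otherwise it is at most $3/4\le5/4-x/4$. Also $\pi(0,1)=5/4$.

Let $x_i$ be the worker price that DPS posts to job $i$, and let $R$ be its worker revenue. The prices depend only on the past, and each job buys at most one worker. Hence

$$\mathrm{Regret}\ge\tfrac14\,\mathbb E\sum_ix_i\ge\tfrac14\,\mathbb ER.$$

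Let $p^\circ=1-o(1)$ be the largest grid price. Users with budget 3 always accept, so Lemma 1 applies to the worker price $p^\circ$ with $q=1/4$. Moreover, $C\mu_i^U\ge8T(T-3)\ge N/4$. So with probability at least $1-1/N$, every quote has worker index at least $p^\circ N/4$. On this event, Lemma 2 with $w=p^\circ/4$ and $Z\ge N-G$ gives $R\ge N/4-o(N)$. The regret is therefore at least $N/16-o(N)$. □
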